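# Semi-myopic Pricing without the Logarithm: Sharp Conditions for Square-Root Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller prices several products while estimating an unknown demand curve. For linear demand and light-tailed shocks, Keskin and Zeevi (2014) gave two conditions under which a policy has regret $O(\sqrt T\log T)$, against a lower bound of order $\sqrt T$. We show that every policy meeting their conditions has regret $O(\sqrt T)$. The shocks need only be martingale differences with a bounded conditional moment of some order $q>2$. This threshold is exact: when $q=2$, the worst regret permitted by the conditions is of order $\sqrt T\log T$. The $O(\sqrt T)$ bound extends to smooth nonlinear demand models fitted by least squares or quasi-likelihood. Finally, in Gaussian, logit and Poisson models, averaged forms of the two conditions are necessary as well as sufficient for locally averaged regret of order $\sqrt T$.

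**Keywords:** Dynamic pricing, iterated least squares, adaptive designs, self-normalized martingales.

## 1 Introduction

A seller who refits a demand model to all past sales, and then prices near the fitted optimum, learns from data shaped by its own earlier errors. This paper determines when that feedback costs a logarithmic factor in lost revenue.

**Overview of the problem.** We work in the setting of Keskin and Zeevi (2014), hereafter KZ. The seller does not know the parameters of the demand curve. Performance is measured by *regret*, the expected revenue lost over $T$ periods relative to a seller who knows them. KZ prove that worst-case regret is at least of order $\sqrt T$. Their main positive results (Theorems 2 and 6) bound regret by $C\sqrt T\log T$ for any policy with two properties:

- Price dispersion after $t$ periods is at least of order $\sqrt t$.
- The cumulative squared deviation from the greedy least squares price is at most of order $\sqrt t$.

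We ask whether the logarithm is real, whether the conditions are needed, and whether linearity matters.

**Focus on classes of policies.** Particular policies are known to attain the rate $\sqrt T$. For instance, one can estimate from prescheduled experiments alone, which removes the feedback but discards almost all of the data. The appeal of the KZ conditions is that they allow the seller to use every observation and to experiment in any adaptive manner. Our upper bounds apply to this whole class.

**Related literature.** Broder and Rusmevichientong (2012) obtain $O(\sqrt T)$ regret in a general parametric model by estimating from exploration periods. They assess variants that use all the data by simulation. For controlled variance pricing with generalized linear demand, den Boer and Zwart (2014) prove $O(T^{1/2+\delta})$ regret. With several products, den Boer (2014) obtains $O(\sqrt{T\log T})$ for canonical link functions and $O(T^{2/3})$ for general links. More recently, Ao, Jiang and Simchi-Levi (2026) give an $O(\sqrt T)$ policy under resource constraints, and Gradina (2026) finds the sharp constant in a scalar probing model. Both use exploration designs tuned to the horizon. To our knowledge, no earlier result removes the logarithm for the KZ class.

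Our method has three antecedents. The log-determinant recursion is due to Lai and Wei (1982), who also show that a logarithm cannot be avoided for general adaptive designs. Wang and Janson (2022) introduced a self-bounding argument to prove $O_p(\sqrt T)$ regret for one randomized controller in Gaussian linear-quadratic control. That is the closest precedent, and we borrow its idea of feeding the error bound back into the design. Our treatment of nonlinear models is in the spirit of the Hilbert-space martingales of Lai (1994) and the information-gain bounds of Srinivas et al. (2010).

**Main contributions and organization of the paper.** First, we close the gap between the upper and lower bounds of KZ for their entire class of policies, under weaker assumptions (Theorem 2). Second, we show that the logarithm returns if only the variance of the shocks is controlled (Theorem 3). Third, we extend the $O(\sqrt T)$ guarantee to smooth parametric demand, including generalized linear models with noncanonical links (Theorem 4). Fourth, we prove that the conditions are necessary in an averaged sense (Theorems 1 and 5), a question KZ examined by simulation.

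Section 2 states the model. Section 3 treats linear demand, Section 4 treats nonlinear demand, and Section 5 concludes. All proofs are in the appendices.

## 2 Problem Formulation

**Basic model elements.** In period $t$ the seller chooses $p_t\in\mathcal P=[\ell,u]^n$, where $0\le \ell<u$, and observes
$$D_t=L_\theta(p_t)+\epsilon_t,\qquad L_\theta(p):=a+Bp .$$
The parameter $\theta=(a,B)$ lies in a compact rectangle $\Theta\subset\mathbb R^{n^2+n}$ with nonempty interior. Expected revenue is $r_\theta(p)=p\cdot L_\theta(p)$. As in KZ, for each $\theta\in\Theta$ the matrix $B+B^{\mathsf T}$ is negative definite and the maximizer $\varphi(\theta)$ of $r_\theta$ lies in $(\ell,u)^n$. Hence $\varphi$ is Lipschitz on $\Theta$, and
$$c\|p-\varphi(\theta)\|^2\le r_\theta(\varphi(\theta))-r_\theta(p)\le C\|p-\varphi(\theta)\|^2,\qquad \|\nabla r_\theta(p)\|\le C\|p-\varphi(\theta)\|. \tag{2.1}$$
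Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on the model primitives and on the constants in the stated hypotheses.

Let $\mathcal F_t$ be generated by the first $t$ observations and any private randomization of the seller. For $q\ge2$, the shocks satisfy condition $(\mathrm M_q)$ if, for some $v<\infty$ and all $t$,
$$\mathbb E[\epsilon_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\|\epsilon_t\|^q\mid\mathcal F_{t-1}]\le v^q .$$
The i.i.d. light-tailed shocks of KZ satisfy $(\mathrm M_q)$ for every $q$.

**Pricing policies and performance metric.** A policy $\pi$ chooses an $\mathcal F_{t-1}$-measurable price $p_t$ without knowledge of $\theta$. Its regret is
$$\Delta^\pi_\theta(T)=\mathbb E_\theta\sum_{t=1}^T\big[r_\theta(\varphi(\theta))-r_\theta(p_t)\big].$$

**Iterated least squares (ILS) and the information metric.** Let $\hat\theta_t$ minimize $\sum_{s\le t}\|D_s-L_{\theta'}(p_s)\|^2$ over all $\theta'$, with ties broken measurably. Let $\vartheta_t$ be its Euclidean projection onto $\Theta$, with $\vartheta_0\in\Theta$ arbitrary. The *greedy price* for period $t+1$ is $\varphi(\vartheta_t)$. Define
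$$\bar p_t=\frac1t\sum_{s\le t}p_s,\qquad J_t=\sum_{s\le t}(p_s-\bar p_t)(p_s-\bar p_t)^{\mathsf T},$$
and let $\lambda_t$ be the smallest eigenvalue of $J_t$. We will use the identity
$$\sum_{s\le t}\|p_s-\varphi(\theta)\|^2=\operatorname{tr}J_t+t\|\bar p_t-\varphi(\theta)\|^2. \tag{2.2}$$
Moreover, since $\lambda_t\le Ct$, every $x=(\alpha,\beta)\in\mathbb R^n\times\mathbb R^{n\times n}$ satisfies
$$V_t(x):=\sum_{s\le t}\|L_x(p_s)\|^2=t\|L_x(\bar p_t)\|^2+\operatorname{tr}(\beta J_t\beta^{\mathsf T})\ \ge\ c\lambda_t\|x\|^2. \tag{2.3}$$

## 3 Analysis of the Linear Setting

### 3.1 Necessary Conditions for Asymptotic Optimality

We first identify what a good policy must do. For a compact set $K\subseteq\Theta$, write $\langle X\rangle_K=\int_K\mathbb E_\theta[X]\,d\theta$.

**Lemma 1 (information and errors)** *Let the shocks be i.i.d. $\mathcal N(0,\sigma^2I)$ with $\sigma>0$. Let $K,K'\subseteq\Theta$ be compact, with $K\subset\operatorname{int}K'$. There is a constant $C$ such that, for every policy and every $t\ge1$,*
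$$\big\langle(1+\lambda_t)^{-1}\big\rangle_K\le C\big\langle\|\bar p_t-\varphi(\theta)\|^2\big\rangle_{K'}, \tag{3.1}$$
$$\big\langle\|\vartheta_t-\theta\|^2\big\rangle_K\le C\big\langle(1+\lambda_t)^{-1}\big\rangle_{K'}. \tag{3.2}$$

The van Trees argument of KZ involves the reciprocal of expected information. Lemma 1 involves the expected reciprocal, so it also detects rare histories on which learning stalls. This yields a characterization.

**Theorem 1 (necessary and sufficient conditions on average)** *With the shocks of Lemma 1, the following are equivalent for any policy $\pi$.*

*(a) For every compact $K\subset\operatorname{int}\Theta$, $\ \int_K\Delta^\pi_\theta(T)\,d\theta=O(\sqrt T)$.*

*(b) For every compact $K\subset\operatorname{int}\Theta$,*
$$\big\langle(1+\lambda_t)^{-1}\big\rangle_K=O(t^{-1/2})\quad\text{and}\quad\Big\langle\sum_{s<t}\|\varphi(\vartheta_s)-p_{s+1}\|^2\Big\rangle_K=O(\sqrt t).$$

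*In addition, $\sup_{\theta\in\Theta}\Delta^\pi_\theta(T)\ge c\sqrt T$ for all $\pi$ and $T$.*

The last assertion is the lower bound of KZ, included because its present proof carries over to Section 4. The equivalence shows that any policy with worst-case regret $O(\sqrt T)$ is semi-myopic on average, however it was designed.

### 3.2 Sufficient Conditions for Asymptotic Optimality

Our main tool bounds the correlation between the shocks and all smooth functions of the prices at once. Fix an integer $k>1+n/2$ and a bounded open set $O\supset\mathcal P$. For $f\in C^k(O;\mathbb R^n)$, let $\|f\|_{(k)}$ be the largest supremum norm of the components of $f$ and their derivatives up to order $k$. Put
$$|f|_t^2=\sum_{s\le t}\|f(p_s)\|^2+\sqrt t\,\|f\|_{(k)}^2,\qquad Q_t=\sup_{0<\|f\|_{(k)}<\infty}\frac{\big(\sum_{s\le t}f(p_s)\cdot\epsilon_s\big)^2}{|f|_t^2}.$$

**Lemma 2 (uniform bound on fitted noise)** *Assume $(\mathrm M_q)$. There are constants $\nu\in(0,1)$ and $C$ such that the following holds for every policy, every $t\ge1$ and every $y\ge1$. If $\mathbb E_\theta\operatorname{tr}J_s\le y\sqrt s$ for all $s\le t$, then*
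$$\mathbb E_\theta Q_t\le\begin{cases}Cy^\nu&\text{if }q>2,\\ C(y^\nu+\log t)&\text{if }q=2.\end{cases}$$

The lemma requires an *upper* bound on dispersion, which the KZ conditions do not state. By (2.2), however, dispersion is bounded by the cumulative pricing error, which is the quantity we want to control. Because $\nu<1$, the resulting inequality can be solved.

To allow estimates to be updated in batches, let $m(s)\in\{0,\dots,s\}$ be deterministic with $\inf_s(m(s)+1)/(s+1)>0$. The basic case is $m(s)=s$.

**Theorem 2 (sufficient conditions for square-root regret)** *Assume $(\mathrm M_q)$ with $q>2$, and let $\kappa_0,\kappa_1,\kappa_2>0$. Suppose that $\theta\in\Theta$ and $\pi$ satisfy, for all $t\ge1$,*

*(i) $\ \mathbb P_\theta(\lambda_t<\kappa_0\sqrt t)\le\kappa_2/\sqrt t$,*

*(ii) $\ \mathbb E_\theta\sum_{s<t}\|\varphi(\vartheta_{m(s)})-p_{s+1}\|^2\le\kappa_1\sqrt t$.*

*Then, with $C$ independent of $\pi$, $\theta$ and $T$,*
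$$\Delta_\theta^\pi(T)\le C\sqrt T\qquad\text{and}\qquad\mathbb E_\theta\|\vartheta_T-\theta\|^2\le C/\sqrt T\qquad\text{for all }T\ge1.$$

**Remark** Theorem 2 strengthens Theorems 2 and 6 of KZ. Their almost sure conditions imply (i) and (ii), with $\kappa_2$ absorbing the initial periods. For $n=1$ their information metric is $\lambda_t$. For $n>1$, their orthogonality requirement and their Lemma 7 give a lower bound of order $\sqrt t$ on the smallest eigenvalue of the uncentered design matrix, and $\lambda_t$ is at least that eigenvalue. Neither orthogonality nor a restriction on the size of $\kappa_0$ is needed here.

### 3.3 Asymptotically Optimal ILS Variants

In the first two examples, $\kappa>0$ is smaller than the distance from $\varphi(\Theta)$ to the boundary of $\mathcal P$.

**Example 1: Constrained ILS.** Let $n=1$. This policy of KZ moves the greedy price by at most $\kappa t^{-1/4}$ so that $|p_t-\bar p_{t-1}|\ge\kappa t^{-1/4}$. Since $J_t-J_{t-1}=(1-1/t)(p_t-\bar p_{t-1})^2$, both conditions hold, and its regret is $O(\sqrt T)$.

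**Example 2: Cyclic perturbations.** For any $n$, divide time into cycles of $2n$ periods. In cycle $j$, compute the greedy price once, and perturb each coordinate in turn by $\pm\kappa j^{-1/4}$. Then $\lambda_t\ge2\kappa^2\sum_{j\le t/(2n)}j^{-1/2}$, and (ii) holds with $m(s)=2n\lfloor s/(2n)\rfloor$.

**Example 3: ILS with testing as needed.** Let $n=1$, fix $p_1\ne p_2$, and take $0<\kappa\le\min\{J_2,(u-\ell)^2/8\}$. For $t\ge2$, if $J_t<\kappa\sqrt t$, period $t+1$ is a *test*, in which the seller charges the endpoint of $[\ell,u]$ farther from $\bar p_t$. Otherwise the seller charges the greedy price.

Each test raises $J_t$ by at least $\kappa$. By induction $J_t\ge\kappa\sqrt{t-1}$, and at most $1+\sqrt t$ tests occur in the first $t$ periods. Thus the KZ conditions hold on every sample path for $t\ge2$.

### 3.4 An Alternative Formulation: Shocks with Bounded Variance

The requirement $q>2$ in Theorem 2 cannot be relaxed.

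**Theorem 3 (the logarithm is exact under bounded variance)**

*(a) Under $(\mathrm M_2)$, conditions (i) and (ii) imply $\Delta^\pi_\theta(T)\le C\sqrt T\log T$ for $T\ge2$.*

*(b) There are a single-product problem, a parameter $\theta$, and a policy $\pi$ from Example 3 with the following property. For every large $T$, some i.i.d. shocks with mean zero and variance one give $\Delta^\pi_\theta(T)\ge c\sqrt T\log T$.*

*(c) For the same $\theta$ and $\pi$, one fixed sequence of independent mean-zero shocks with variances at most one gives $\limsup_T\Delta_\theta^\pi(T)/(\sqrt T\log T)>0$.*

### 3.5 Qualitative Insights

**Where the logarithm comes from.** The slope error depends on the sum of the products $(p_s-\bar p_{s-1})(\epsilon_s-\bar\epsilon_{s-1})$, where $\bar\epsilon_{s-1}$ is the average past shock. The price $p_s$ cannot anticipate $\epsilon_s$, but it does respond to $\bar\epsilon_{s-1}$. Each of the roughly $\log t$ doubling periods can contribute to this feedback. When dispersion grows like $\sqrt s$, the early doubling periods hold a geometrically small share of it, and their contributions are summable.

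**Sensitivity to rare shocks.** With only two moments, this reasoning fails. A shock of size $\sqrt T$ in an early period $\tau$ can make the greedy price generate enough dispersion to suspend testing until period $T$. Prices then stay at squared distance of order $\sqrt T/\tau$ from the optimum, an instance of the incomplete learning of Lai and Robbins (1982). Such a shock can have probability of order $1/T$ in each period, and summing over $\tau$ produces the logarithm.

## 4 Extension to Nonlinear Demand

### 4.1 Generalization of Main Ideas

Now let $D_t=\mu_\theta(p_t)+\epsilon_t$ and $r_\theta(p)=p\cdot\mu_\theta(p)$, where $\Theta\subset\mathbb R^d$ is compact and convex. The estimate $\vartheta_t$ is a measurable maximizer over $\theta'\in\Theta$ of
$$\sum_{s\le t}\Big[G(\mu_{\theta'}(p_s))+\nabla G(\mu_{\theta'}(p_s))\cdot\big(D_s-\mu_{\theta'}(p_s)\big)\Big]. \tag{4.1}$$
The choice $G(z)=\|z\|^2$ gives nonlinear least squares. Taking $G''$ to be the reciprocal of a working variance function, coordinate by coordinate, gives quasi-likelihood. Negative entropies give Bernoulli, multinomial and Poisson maximum likelihood. With $k>1+n/2$ as before, we assume the following.

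- **(A1)** The map $(\theta,p)\mapsto\mu_\theta(p)$ is $C^{k+1}$ on a neighborhood of $\Theta\times\mathcal P$.
- **(A2)** Each $r_\theta$ has a maximizer $\varphi(\theta)\in(\ell,u)^n$ over $\mathcal P$, and $\varphi$ is Lipschitz.
- **(A3)** The function $G$ is $C^{k+2}$, with positive definite Hessian, on an open convex set containing $\{\mu_\theta(p):\theta\in\Theta,\ p\in\mathcal P\}$.

The information metric becomes
$$I_t(\theta)=\inf_{\theta'\in\Theta\setminus\{\theta\}}\frac{\sum_{s\le t}\|\mu_{\theta'}(p_s)-\mu_\theta(p_s)\|^2}{\|\theta'-\theta\|^2}.$$

**Theorem 4 (sufficient conditions under nonlinear demand)** *Assume (A1)–(A3) and $(\mathrm M_q)$ with $q>2$. If conditions (i) and (ii) of Theorem 2 hold with $I_t(\theta)$ in place of $\lambda_t$, then*
$$\Delta_\theta^\pi(T)\le C\sqrt T\qquad\text{and}\qquad\mathbb E_\theta\|\vartheta_T-\theta\|^2\le C/\sqrt T\qquad\text{for all }T\ge1.$$

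**Example: Generalized linear demand.** Let $\mu_\theta=F\circ L_\theta$. Suppose the Jacobian of $F$ has positive definite symmetric part on an open convex set containing all values of $L_\theta(p)$. This covers coordinatewise links with positive derivative, such as the probit, and multinomial logit demand with an outside option. By (2.3), $I_t(\theta)\ge c\lambda_t$. Under the assumptions of Theorem 4, Examples 1–3 therefore have regret $O(\sqrt T)$, whether or not the link is canonical and the working variance is correct.

**Example: Scheduled tests with all data retained.** Suppose finitely many test prices satisfy $\sum_i\|\mu_{\theta'}(\tilde p_i)-\mu_\theta(\tilde p_i)\|^2\ge c\|\theta'-\theta\|^2$. Charge each of them on the order of $\sqrt t$ times in the first $t$ periods, and price greedily otherwise. Both conditions hold, so estimating from the full history preserves the rate $\sqrt T$.

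### 4.2 Necessary Conditions for Exponential Families

In a *canonical model*, $\Theta$ is a rectangle as in Section 2, and $D_t$ has conditional density $\exp\{\eta\cdot D-A(\eta)\}$ with respect to a fixed measure, where $\eta=L_\theta(p_t)$. The function $A$ is finite on $\mathbb R^n$ and has positive definite Hessian. Logit and Poisson demand are examples. Maximum likelihood over $\Theta$ is (4.1) with $G$ the convex conjugate of $A$.

**Theorem 5 (necessary and sufficient conditions in canonical models)** *Consider a canonical model that satisfies (A2) and the first inequality in (2.1). Lemma 1 and Theorem 1 hold with $\vartheta_t$ the maximum likelihood estimate over $\Theta$. In particular, the regret rate in Theorem 4 is optimal for these models.*

## 5 Concluding Remarks

**On the scope of the results.** Theorems 2 and 4 hold at each parameter value, whereas necessity is proved only after local averaging over $\theta$. Theorem 4 uses a global maximizer of the quasi-likelihood over $\Theta$, whereas den Boer and Zwart (2014) and den Boer (2014) work with roots of the score equation. We have not optimized constants or revisited the incumbent-price problem of KZ.

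**Discussion of main contributions.** The KZ conditions deliver exactly the minimax rate once the shocks have more than two moments, and they continue to give $O(\sqrt T)$ regret under nonlinear demand. Both facts follow from Lemma 2, which does not refer to any demand model and may be useful in other problems with adaptively chosen designs.

## Appendix A: Proofs of the Results in Section 3

### A.1 Necessary Conditions for Asymptotic Optimality

**Proof of Lemma 1.** The history has density $e^{-U(\theta)}$ with respect to a measure that does not depend on $\theta$, where $U$ is the sum of squared residuals divided by $2\sigma^2$. Thus
$$cV_t(x)\le x^{\mathsf T}\nabla^2U\,x\le CV_t(x). \tag{A.1}$$
By Tonelli's theorem, it suffices to fix a history and prove both inequalities for integrals against $e^{-U(\theta)}d\theta$. We drop the subscript $t$.

*Step 1: Prove (3.1).* If $\|\bar p\|\le\frac12\min_\Theta\|\varphi\|$, then $\|\bar p-\varphi(\theta)\|\ge c$ for all $\theta$, and the claim is immediate. Otherwise, let $w$ be a unit eigenvector of $J$ for $\lambda$. Define $x$ by
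$$L_x(p)=\delta\,\bar p\,w^{\mathsf T}(p-\bar p),\qquad\delta=\rho_0(1+\lambda)^{-1/2}.$$
Here $\rho_0$ is a constant so small that the $\|x\|$-neighborhood of $K$ lies in $K'$. Fix $\theta\in K$. We have $V(x)=\delta^2\|\bar p\|^2\lambda\le C$, so (A.1) gives $U(\theta+x)+U(\theta-x)\le2U(\theta)+C$. Hence
$$e^{-U(\theta)}\le C\big(e^{-U(\theta+x)}+e^{-U(\theta-x)}\big).$$
Also $\nabla r_{\theta\pm x}(\bar p)-\nabla r_\theta(\bar p)=\pm\delta\|\bar p\|^2w$, and so, for a constant $c_1>0$,
$$\|\nabla r_{\theta\pm x}(\bar p)-\nabla r_\theta(\bar p)\|\ge c_1\delta. \tag{A.2}$$
Either $\|\nabla r_\theta(\bar p)\|\ge c_1\delta/2$, or both vectors $\nabla r_{\theta\pm x}(\bar p)$ have norm at least $c_1\delta/2$. In either case, (2.1) yields
$$\delta^2e^{-U(\theta)}\le C\sum_{j=-1}^{1}\|\bar p-\varphi(\theta+jx)\|^2e^{-U(\theta+jx)}.$$
Since $x$ does not depend on $\theta$, integration over $K$ proves (3.1).

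*Step 2: Prove (3.2).* Put $\rho=\rho_1/(1+\operatorname{dist}(\hat\theta,\Theta))$ and $\theta'=\theta+\rho(\hat\theta-\theta)$. For a small constant $\rho_1\le1/2$, the map $\theta\mapsto\theta'$ sends $K$ into $K'$ and has Jacobian at least $2^{-(n^2+n)}$. Convexity of $U$, optimality of $\hat\theta$, (A.1) and (2.3) give
$$U(\theta)-U(\theta')\ge\rho\,[U(\theta)-U(\hat\theta)]\ge\frac{c\lambda\|\hat\theta-\theta\|^2}{1+\|\hat\theta-\theta\|}\ge c\lambda\|\vartheta-\theta\|^2 .$$
The last step uses $\|\vartheta-\theta\|\le\min\{\|\hat\theta-\theta\|,\operatorname{diam}\Theta\}$. For bounded $z\ge0$ we have $ze^{-c\lambda z}\le C/(1+\lambda)$. Therefore
$$\|\vartheta-\theta\|^2e^{-U(\theta)}\le C(1+\lambda)^{-1}e^{-U(\theta')}.$$
Integrate over $K$ and change variables. ■

**Proof of Theorem 1.** Every compact $K\subset\operatorname{int}\Theta$ lies in the interior of another such set. By (2.1), (2.2) and (3.1), statement (a) implies the first condition in (b). By (3.2), that condition implies
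$$\Big\langle\sum_{s<t}\|\varphi(\vartheta_s)-\varphi(\theta)\|^2\Big\rangle_K=O(\sqrt t)\qquad\text{for every such }K.$$
Given this bound, the triangle inequality and (2.1) show that (a) is equivalent to the second condition in (b). Both implications follow.

For the last assertion, let $\Delta=\sup_\theta\Delta^\pi_\theta(T)$ and take $K$ of positive volume. By (2.1) and (2.2), $\mathbb E_\theta\lambda_T\le C\Delta$. Jensen's inequality and (3.1) then give $(1+C\Delta)^{-1}\le C\Delta/T$, so $\Delta\ge c\sqrt T$. ■

### A.2 Sufficient Conditions for Asymptotic Optimality

**Proof of Lemma 2.** Treating the $n$ components separately changes only the constant, so we take $f$ and $\epsilon_s$ to be scalar.

*Step 1: Separate the feedback term.* Let $\bar f_s$ and $\bar\epsilon_s$ be the averages of $f(p_1),\dots,f(p_s)$ and of $\epsilon_1,\dots,\epsilon_s$. For $s\ge2$, put $\omega_s=\sqrt{1-1/s}$ and $h_s(f)=\omega_s(f(p_s)-\bar f_{s-1})$. The updating formula for sample covariances gives
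$$\sum_{s\le t}f(p_s)\epsilon_s=t\bar f_t\bar\epsilon_t+\sum_{s=2}^t\omega_sh_s(f)\epsilon_s-\sum_{s=2}^t\omega_sh_s(f)\bar\epsilon_{s-1}. \tag{A.3}$$
For $t'\le t$, the same formula gives
$$\sum_{s=2}^{t'}h_s(f)^2=\sum_{s\le t'}(f(p_s)-\bar f_{t'})^2\le\min\Big\{\sum_{s\le t'}f(p_s)^2,\ \operatorname{Lip}(f)^2\operatorname{tr}J_{t'}\Big\}, \tag{A.4}$$
where $\operatorname{Lip}(f)$ is the Lipschitz constant on $\mathcal P$. The two bounds follow on replacing $\bar f_{t'}$ by $0$ and by $f(\bar p_{t'})$.

The square of the first term in (A.3) is at most $|f|_t^2\,t\bar\epsilon_t^2$, and $\mathbb E[t\bar\epsilon_t^2]\le v^2$.

*Step 2: Bound the martingale term.* Multiply $f$ by a fixed smooth cutoff that equals one on $\mathcal P$ and has compact support in $O$. Expand the product in the real trigonometric basis $g_1,g_2,\dots$ of a cube containing $O$. Let $\xi_j\in\mathbb Z^n$ be the frequency of $g_j$, and put $\Phi_j=(1+\|\xi_j\|)^{-k}g_j$. By Parseval's identity,
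$$f=\sum_jb_j\Phi_j\ \text{ on }\mathcal P,\qquad\sum_jb_j^2\le C\|f\|_{(k)}^2 .$$
The series converges uniformly because $2k>n$. The Lipschitz constant of $\Phi_j$ is $\gamma_j\le C(1+\|\xi_j\|)^{1-k}$. Fix $\nu$ with $n/(2k-2)<\nu<1$, so that $\sum_j\gamma_j^{2\nu}<\infty$.

For finite $N$, the vector $z_s=(h_s(\Phi_j))_{j\le N}$ is $\mathcal F_{s-1}$-measurable. Set
$$\Sigma_s=\sqrt t\,I+\sum_{i=2}^sz_iz_i^{\mathsf T},\qquad Z_s=\sum_{i=2}^s\omega_iz_i\epsilon_i,\qquad W_N=Z_t^{\mathsf T}\Sigma_t^{-1}Z_t .$$
Since $\Sigma_s$ is $\mathcal F_{s-1}$-measurable and nondecreasing,
$$\mathbb E[Z_s^{\mathsf T}\Sigma_s^{-1}Z_s\mid\mathcal F_{s-1}]\le Z_{s-1}^{\mathsf T}\Sigma_{s-1}^{-1}Z_{s-1}+v^2z_s^{\mathsf T}\Sigma_s^{-1}z_s .$$
Moreover,
$$z_s^{\mathsf T}\Sigma_s^{-1}z_s=1-\frac{\det\Sigma_{s-1}}{\det\Sigma_s}\le\log\frac{\det\Sigma_s}{\det\Sigma_{s-1}}.$$
Sum over $s$, and apply Hadamard's inequality, (A.4) and Jensen's inequality. Using $\log(1+x)\le x^\nu/\nu$, we obtain
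$$\mathbb EW_N\le v^2\,\mathbb E\log\det(\Sigma_t/\sqrt t)\le v^2\sum_j\log(1+\gamma_j^2y)\le Cy^\nu .$$
For $f_N=\sum_{j\le N}b_j\Phi_j$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_s\omega_sh_s(f_N)\epsilon_s\Big)^2\le W_N\Big(\sum_sh_s(f_N)^2+\sqrt t\sum_{j\le N}b_j^2\Big).$$
Let $N\to\infty$. Simultaneously for all $f$, the square of the second term in (A.3) is at most $C|f|_t^2\liminf_NW_N$. By Fatou's lemma, $\mathbb E\liminf_NW_N\le Cy^\nu$.

*Step 3: Bound the feedback term.* By (A.4), the square of the third term in (A.3) is at most $|f|_t^2\sum_{s<t}\bar\epsilon_s^2$. The last sum has expectation at most $v^2(1+\log t)$. This settles the case $q=2$.

Let $q>2$. For each $i\ge0$ such that $\mathcal B_i=\{s\ge2:2^{-i-1}t<s\le2^{-i}t\}$ is nonempty, put
$$X_i=\min\big\{1,\ \operatorname{tr}J_{\lfloor2^{-i}t\rfloor}/\sqrt t\big\},\qquad Y_i=\sum_{s\in\mathcal B_i}\bar\epsilon_{s-1}^2 .$$
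By (A.4), $\sum_{s\in\mathcal B_i}h_s(f)^2\le C|f|_t^2X_i$. The third term in (A.3) is therefore at most $C|f|_t\sum_i\sqrt{X_iY_i}$ in absolute value.

Burkholder's (1973) inequality bounds the $L^q$ norm of a martingale by a constant times that of its square function. It gives $\|\bar\epsilon_s\|_{L^q}\le Cs^{-1/2}$, and hence $\|Y_i\|_{L^{q/2}}\le C$. Since $X_i\le1$ and $\mathbb EX_i\le y2^{-i/2}$, Hölder's inequality gives
$$\mathbb E[X_iY_i]\le C\min\{1,y2^{-i/2}\}^{1-2/q}.$$
By Minkowski's inequality,
$$\Big\|\sum_i\sqrt{X_iY_i}\Big\|_{L^2}\le C\sum_{i\ge0}\min\{1,y2^{-i/2}\}^{1/2-1/q}\le C(1+\log y).$$
As $(1+\log y)^2\le Cy^\nu$, the three steps together prove the lemma. ■

**Proof of Theorem 2.** *Step 1: Reduce the estimation error to $Q_t$.* Let $x=\hat\theta_t-\theta$. Comparing the residuals at $\hat\theta_t$ and at $\theta$ gives
$$V_t(x)\le2\sum_{s\le t}L_x(p_s)\cdot\epsilon_s\le2\sqrt{Q_t}\,\big(V_t(x)+C\sqrt t\|x\|^2\big)^{1/2}.$$
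On the event $\{\lambda_t\ge\kappa_0\sqrt t\}$, (2.3) gives $\sqrt t\|x\|^2\le CV_t(x)$. It follows that $V_t(x)\le CQ_t$, and so $\|\vartheta_t-\theta\|^2\le\|x\|^2\le CQ_t/\sqrt t$. Off this event, the error is at most $\operatorname{diam}\Theta$. By (i),
$$\mathbb E_\theta\|\vartheta_t-\theta\|^2\le C(1+\mathbb E_\theta Q_t)/\sqrt t. \tag{A.5}$$

*Step 2: Solve the self-bounding inequality.* Define the finite number
$$y_T=\max\Big\{1,\ \max_{t\le T}\ t^{-1/2}\,\mathbb E_\theta\sum_{s\le t}\|p_s-\varphi(\theta)\|^2\Big\}.$$
By (2.2), Lemma 2 applies with $y=y_T$ at every $t\le T$. Thus $\mathbb E_\theta\|\vartheta_t-\theta\|^2\le Cy_T^\nu/\sqrt{t+1}$ for $0\le t\le T$. Condition (ii) and the Lipschitz property of $\varphi$ now give, for $t\le T$,
$$\mathbb E_\theta\sum_{s\le t}\|p_s-\varphi(\theta)\|^2\le2\kappa_1\sqrt t+Cy_T^\nu\sum_{s<t}(m(s)+1)^{-1/2}\le Cy_T^\nu\sqrt t .$$
Hence $y_T\le Cy_T^\nu$, which means $y_T\le C^{1/(1-\nu)}$ for all $T$. Both conclusions follow, the first by (2.1). ■

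### A.3 Shocks with Bounded Variance

**Proof of Theorem 3.** For (a), repeat the preceding proof with the second bound of Lemma 2. This gives $y_T\le C(y_T^\nu+\log T)$, and hence $y_T\le C\log T$.

For (b) and (c), let $\theta=(2,-1)$, so that $\varphi(\theta)=1$. Let $\Theta$ be the square of half-width $1/16$ centered at $\theta$, and let $[\ell,u]=[7/8,5/4]$. All greedy prices lie in $[31/34,\,11/10]\subset(\ell,u)$. Use Example 3 with $p_1=1$, $p_2=5/4$ and $\kappa=2^{-8}$. Write
$$w_t=p_t-1,\qquad S_t=\sum_{s\le t}w_s,\qquad e_t=S_t/t,\qquad M=32\sqrt T,\qquad c_0=2^{-13}.$$
Note that $c_0M=\kappa\sqrt T$. Below, $T$ is large, and all asymptotic estimates are uniform in $\tau$ and $t$.

*Step 1: Describe the path without shocks.* On this path the greedy price is $1$ from period 3 on. We claim that every test is at $5/4$, and that the number $N_t$ of periods with price $5/4$ is at most $t/2$. If this holds through period $t\ge2$, then $J_t=N_t(1-N_t/t)/16\ge N_t/32$. A test in period $t+1$ therefore requires $1\le N_t<\sqrt t/8$. In that case $\bar p_t$ is below the midpoint $17/16$, and $N_t+1\le(t+1)/2$. The claim follows by induction. Also $N_t=O(\sqrt t)$, by Example 3.

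Call $\tau\in[T^{0.55},T^{0.6}]$ *admissible* if neither $\tau$ nor $\tau+1$ is a test period on this path. Only $O(T^{0.3})$ integers are excluded, so
$$\sum_{\tau\text{ admissible}}1/\tau\ \ge\ c\log T. \tag{A.6}$$

*Step 2: Compute the greedy price after one shock.* Fix an admissible $\tau$. Suppose that $\epsilon_\tau=-M$ and that all other shocks through period $T$ vanish. Then $w_\tau=0$, $e_\tau=o(1)$, and $\kappa\sqrt\tau\le J_\tau=O(\sqrt\tau)$. For $t\ge\tau$,
$$\hat\theta_t=\big(2-b_t(1+e_t)-M/t,\ \ -1+b_t\big),\qquad b_t:=Me_t/J_t .$$
As long as all $w_s$ lie in $[0,1/4]$, we have $J_t\le S_t/4$, and thus $b_t\ge4M/t$. Put $\bar b_t=\min\{b_t,1/16\}$. The greedy price is $1+z_t$, where
$$z_t=\frac{2\bar b_t-\min\{1/16,\ b_t(1+e_t)+M/t\}}{2(1-\bar b_t)}\ \in\ [\bar b_t/4,\ \bar b_t]. \tag{A.7}$$
The inclusion holds because the minimum lies between $\bar b_t$ and $3\bar b_t/2$. In particular, greedy pricing keeps $w_s$ in $[0,1/4]$.

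Finally, $(e_{s+1}-e_s)^2=(J_{s+1}-J_s)/(s(s+1))$. By the Cauchy–Schwarz inequality, $|e_t-e_\tau|\le\sqrt{J_t/\tau}$. Therefore
$$e_t=o(1)\quad\text{whenever }J_t\le M. \tag{A.8}$$

*Step 3: Show that the average price moves away from the optimum.* Let $t_1$ be the first $t\ge\tau$ with $J_t\ge c_0M$. Consider $\tau\le t<\min\{t_1,3\tau\}$, and suppose no test occurs in periods $\tau+1,\dots,t+1$. By (A.8) and $b_t\ge e_t/c_0$, we have $\bar b_t\ge8e_t$. Also $\bar b_t\ge4M/t$. Thus (A.7) gives
$$S_{t+1}-S_t\ge\bar b_t/4\ge M/t,\qquad\bar b_t^2/128\le J_{t+1}-J_t\le\bar b_t^2 . \tag{A.9}$$
Since $t\le3T^{0.6}$, the increment of $J_t$ is at least $M^2/(8t^2)\ge\kappa/\sqrt t$. So $J_{t+1}\ge\kappa\sqrt{t+1}$, and by induction no test occurs in this range.

Using $J_{t+1}\le2J_t$ and $J_tb_t=MS_t/t$, we obtain
$$J_{t+1}^2-J_t^2\le3J_tb_t\bar b_t\le\frac{12M}{\tau}S_t(S_{t+1}-S_t)\le\frac{6M}\tau\big(S_{t+1}^2-S_t^2\big).$$
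Consequently,
$$J_t^2\le J_\tau^2+6MS_t^2/\tau\qquad\text{for }\tau\le t\le\min\{t_1,3\tau\}. \tag{A.10}$$

Suppose that $t_1>3\tau$. For $2\tau\le t<3\tau$, (A.9) gives $S_t\ge M/2$. Since $J_\tau^2=O(\tau)=o(M^3/\tau)$, (A.10) gives $J_t^2\le7MS_t^2/\tau$. Hence $\bar b_t^2\ge M/(63\tau)$. Summing (A.9) over these periods yields $J_{3\tau}\ge M/(63\cdot128)>c_0M$, a contradiction. Therefore $t_1\le3\tau$, and (A.10) at $t_1$ gives
$$e_{t_1}^2\ge cM/\tau. \tag{A.11}$$

*Step 4: Show that the average price does not return.* No test occurs in periods $t_1+1,\dots,T$, because $J_{t_1}\ge\kappa\sqrt T$. Define
$$\Gamma_t=\frac{M(1+e_t)}{J_t}-2-\frac M{S_t}.$$
Since $S_t\ge4J_t$ and $J_{t_1}\le c_0M+1$, we have $\Gamma_{t_1}>0$.

Suppose $\Gamma_t\ge0$ for some $t_1\le t<T$. Then $J_t\le M$, so $e_t=o(1)$ by (A.8), and $b_t\le e_t/c_0=o(1)$. The projection onto $\Theta$ is inactive, and (A.7) becomes
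$$z_t-e_t=\frac{e_t\Gamma_t}{2(1-b_t)}\in[0,\Gamma_t].$$
Thus $e_{t+1}\ge e_t$, $S_{t+1}\ge S_t$, and $J_{t+1}-J_t\le\Gamma_t^2$. As $\Gamma_t\le2/c_0$,
$$\Gamma_{t+1}\ge\Gamma_t-\frac{2M\Gamma_t^2}{J_t^2}\ge\Gamma_t\Big(1-\frac4{c_0^3M}\Big)\ge0 .$$
By induction, $e_T\ge e_{t_1}$. By (A.11), the revenue loss on this path is
$$\sum_{t\le T}w_t^2\ge Te_T^2\ge cTM/\tau. \tag{A.12}$$

*Step 5: Choose the shock distribution.* For (b), let each shock equal $M$ or $-M$ with probability $1/(2M^2)$ each, and zero otherwise. The paths of Step 2 are disjoint events, each of probability at least $(1-T/M^2)/(2M^2)\ge c/T$. By (A.6) and (A.12), $\Delta_\theta^\pi(T)\ge cM\log T$.

For (c), take a large integer $T_1$ and put $T_{j+1}=T_j^2$. In periods belonging to $[T_j^{0.55},T_j^{0.6}]$, use independent shocks with the above law for $T=T_j$. Let all other shocks be zero. The expected total number of nonzero shocks is at most $\sum_jT_j^{-0.4}\le1/2$. For $T=T_j$, each path of Step 2 thus again has probability at least $c/T_j$, and the same bound follows. ■

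## Appendix B: Proofs of the Results in Section 4

**Proof of Theorem 4.** Choose $O\supset\mathcal P$ so small that $\nabla G(\mu_\theta(p))$ is $C^{k+1}$ on a neighborhood of $\Theta\times\bar O$. Put
$$f=\nabla G\circ\mu_{\vartheta_t}-\nabla G\circ\mu_\theta,\qquad V=\sum_{s\le t}\|\mu_{\vartheta_t}(p_s)-\mu_\theta(p_s)\|^2 .$$
By the mean value theorem, $\|f\|_{(k)}\le C\|\vartheta_t-\theta\|$. On the compact convex hull of the mean demands, $cI\preceq\nabla^2G\preceq CI$. Hence $\sum_s\|f(p_s)\|^2\le CV$.

Write $\mu_s=\mu_\theta(p_s)$ and $\mu_s'=\mu_{\vartheta_t}(p_s)$. Since (4.1) is at least as large at $\vartheta_t$ as at $\theta$,
$$cV\le\sum_{s\le t}\big[G(\mu_s)-G(\mu'_s)-\nabla G(\mu_s')\cdot(\mu_s-\mu_s')\big]\le\sum_{s\le t}f(p_s)\cdot\epsilon_s .$$
The function $f$ depends on the data, but $Q_t$ is a supremum over all functions. Therefore
$$V\le C\sqrt{Q_t}\,\big(V+\sqrt t\,\|\vartheta_t-\theta\|^2\big)^{1/2}.$$
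On the event $\{I_t(\theta)\ge\kappa_0\sqrt t\}$ we have $\sqrt t\|\vartheta_t-\theta\|^2\le V/\kappa_0$. Thus $V\le CQ_t$ and $\|\vartheta_t-\theta\|^2\le CQ_t/\sqrt t$ on this event. With condition (i), this proves (A.5).

Lemma 2 does not involve the demand model, so Step 2 of the proof of Theorem 2 applies unchanged. It gives the estimation bound and $\mathbb E_\theta\sum_{t\le T}\|p_t-\varphi(\theta)\|^2\le C\sqrt T$. Since $\nabla r_\theta(\varphi(\theta))=0$, Taylor's theorem gives the regret bound. ■

**Proof of Theorem 5.** The proofs in Section A.1 use the model only through (2.1), (A.1), (A.2), the stated properties of $\varphi$, and the fact that $\hat\theta$ minimizes $U$ over a convex set containing $\Theta$. Take $\hat\theta=\vartheta_t$ and
$$U(\theta)=\sum_{s\le t}\big[A(L_\theta(p_s))-D_s\cdot L_\theta(p_s)\big].$$
On the compact range of $L_\theta(p)$ we have $cI\preceq\nabla^2A\preceq CI$, which gives (A.1) on $\Theta$. The first inequality in (2.1) is assumed, and the others follow from smoothness and $\nabla r_\theta(\varphi(\theta))=0$.

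It remains to check (A.2). We have
$$\nabla r_\theta(p)=\nabla A(L_\theta(p))+B^{\mathsf T}\nabla^2A(L_\theta(p))\,p .$$
The perturbation $x$ in the proof of Lemma 1 satisfies $L_x(\bar p)=0$. Hence
$$\nabla r_{\theta\pm x}(\bar p)-\nabla r_\theta(\bar p)=\pm\delta\,\big(\bar p^{\mathsf T}\nabla^2A(L_\theta(\bar p))\,\bar p\big)\,w,$$
whose norm is at least $c\delta\|\bar p\|^2$, as required. ■

## References

Ao, R., Jiang, J. and Simchi-Levi, D. (2026), 'The Value of Information in Resource-Constrained Pricing', arXiv:2603.24974.

Broder, J. and Rusmevichientong, P. (2012), 'Dynamic Pricing under a General Parametric Choice Model', *Operations Research* **60**(4), 965–980.

Burkholder, D. (1973), 'Distribution Function Inequalities for Martingales', *Annals of Probability* **1**(1), 19–42.

den Boer, A. (2014), 'Dynamic Pricing with Multiple Products and Partially Specified Demand Distribution', *Mathematics of Operations Research* **39**(3), 863–888.

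den Boer, A. and Zwart, B. (2014), 'Simultaneously Learning and Optimizing Using Controlled Variance Pricing', *Management Science* **60**(3), 770–783.

Gradina, I. (2026), 'Information–Exploration Duality Under Identification: Sharp Regret Constants, Probe-Variance Caps, and the Alignment Price of Confounding', arXiv:2612.11287.

Keskin, N. B. and Zeevi, A. (2014), 'Dynamic Pricing with an Unknown Demand Model: Asymptotically Optimal Semi-myopic Policies', *Operations Research* **62**(5), 1142–1167.

Lai, T. (1994), 'Asymptotic Properties of Nonlinear Least Squares Estimates in Stochastic Regression Models', *Annals of Statistics* **22**(4), 1917–1930.

Lai, T. and Robbins, H. (1982), 'Iterated Least Squares in Multiperiod Control', *Advances in Applied Mathematics* **3**(1), 50–73.

Lai, T. and Wei, C. (1982), 'Least Squares Estimates in Stochastic Regression Models with Applications to Identification and Control of Dynamic Systems', *Annals of Statistics* **10**(1), 154–166.

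Srinivas, N., Krause, A., Kakade, S. and Seeger, M. (2010), 'Gaussian Process Optimization in the Bandit Setting: No Regret and Experimental Design', *Proceedings of the 27th International Conference on Machine Learning*.

Wang, F. and Janson, L. (2022), 'Rate-Matching the Regret Lower-Bound in the Linear Quadratic Regulator with Unknown Dynamics', arXiv:2202.05799.
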